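# Covering One Classifier's Errors Suffices for Optimal Agnostic Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke (2025) proved that every class of VC dimension $\mathsf d$ can be actively learned to excess error $\varepsilon$ with $O\big(\frac{\beta^2}{\varepsilon^2}(\mathsf d+\log\frac1\delta)\big)$ label queries plus a lower-order term, where $\beta$ is the best error rate in the class. We give a short proof. Our learner fixes one classifier of error $O(\beta+\varepsilon)$, greedily collects regions on which that classifier is often wrong, and runs empirical risk minimization on their union. The analysis uses only classical concentration inequalities. It recovers the full theorem, including the star-number refinement with the same logarithmic factors, adaptivity to $\beta$, and the unlabeled sample size. In a separate extension, we combine the learner with a sparsification theorem to obtain, for randomized learners, the sharper lower-order term that Hanneke conjectured.

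## 1 Introduction

An active learner receives unlabeled examples and chooses, one at a time, which labels to request. Its cost is the number of requests. The benchmark is a passive learner, which pays for the label of every example it sees.

The agnostic version of the problem makes no assumption about how labels are generated. Its study began with the algorithm of Balcan, Beygelzimer, and Langford (2006) and the lower bound of Kääriäinen (2006). For almost twenty years, general upper bounds exceeded the lower bound by a factor, such as the disagreement coefficient (Hanneke, 2007), that can erase the entire advantage over passive learning. Hanneke (2025) removed this factor. His AVID algorithm sets aside a small difficult region and spends extra queries there.

In AVID, finding the region is interleaved with learning inside it, and much of the analysis manages that interaction. This suggests a question:

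> *Can the difficult region be found first, using only constant-factor estimates, and then handed to an ordinary passive learner?*

We show that it can, and that this makes the proof much shorter.

## 2 Background and Summary of the Main Result

Let $\mathbb C$ be a class of functions $\mathcal X\to\{0,1\}$ with $|\mathbb C|\ge3$ and VC dimension $\mathsf d<\infty$. We make the usual measurability assumption (image-admissible Suslin). For a distribution $P$ on $\mathcal X\times\{0,1\}$, let $\mathrm{er}(h)=P(h(x)\ne y)$. We write $\log x=\ln\max\{x,e\}$ and $a\wedge b=\min\{a,b\}$. The notation $O$ hides universal constants, and $\tilde O$ also hides powers of $\log\frac{\mathsf d}{\varepsilon\delta}$.

The learner sees the instances of an i.i.d. sequence $(X_1,Y_1),(X_2,Y_2),\ldots$ from $P$, and may query any $Y_i$. The *query complexity* $\mathrm{QC}_a(\varepsilon,\delta;\beta,\mathbb C)$ is the least $Q$ for which some learner, given enough unlabeled examples, has the following guarantee. Whenever $\inf_{h\in\mathbb C}\mathrm{er}(h)\le\beta$, with probability at least $1-\delta$ it makes at most $Q$ queries and returns a classifier $\hat h$ with $\mathrm{er}(\hat h)\le\inf_{h\in\mathbb C}\mathrm{er}(h)+\varepsilon$. The classifier need not belong to $\mathbb C$.

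Passive learning requires $\Omega\big(\frac{\beta}{\varepsilon^2}(\mathsf d+\log\frac1\delta)\big)$ labels (Vapnik and Chervonenkis, 1974; Devroye and Lugosi, 1995). Active learning requires $\Omega\big(\frac{\beta^2}{\varepsilon^2}(\mathsf d+\log\frac1\delta)\big)$ (Kääriäinen, 2006; Beygelzimer, Dasgupta, and Langford, 2009). Hanneke's theorem is the upper bound matching the latter. His statements also quote earlier lower bounds for comparison, and we likewise quote those without proof.

**Contributions of this Work:** We prove the upper bound with a new algorithm and five short lemmas. We keep Hanneke's idea of isolating a union of disagreement regions. We no longer need:

- nested version spaces that must retain a near-optimal concept;
- a comparator class of decision lists built from four concepts;
- an early-stopping rule;
- an error estimator that combines two regions in every round;
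- separate estimates of the isolated region's mass.

## 3 Main Results

**Theorem 1** (Hanneke, 2025). *For every $\mathbb C$, all $\varepsilon,\delta\in(0,1)$ and all $\beta\in[0,1]$,*
$$\mathrm{QC}_a(\varepsilon,\delta;\beta,\mathbb C)=O\Big(\frac{\beta^2}{\varepsilon^2}\Big(\mathsf d+\log\frac1\delta\Big)\Big)+\tilde O\Big(\frac{\mathsf d}{\varepsilon}\Big).$$

**The Covering Principle:** Suppose $g$ has error $O(\beta+\varepsilon)$. Take disjoint regions, on each of which $g$ is wrong a constant fraction of the time. Their union has mass $O(\beta+\varepsilon)$. Inside it, conditional excess error of order $\varepsilon/(\beta+\varepsilon)$ is enough, and the passive cost of that accuracy is the leading term of Theorem 1. The task is to collect such regions until $g$ is competitive outside them.

### 3.1 Refinement of the Lower-order Term

**Definition 2** (Hanneke and Yang, 2015). *The star number $\mathfrak s$ is the supremum of the integers $t$ admitting points $x_1,\ldots,x_t$ and concepts $h_0,\ldots,h_t\in\mathbb C$ such that, among these points, each $h_i$ with $i\ge1$ differs from $h_0$ exactly at $x_i$.*

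Hanneke and Yang (2015) show that $\Omega(\mathfrak s\wedge\frac1\varepsilon)$ queries are necessary for every class, and $\Omega(\mathsf d/\varepsilon)$ for some classes of each dimension. The statement we prove is the detailed form of Hanneke's upper bound, his Theorem 5. Put $\Lambda=\mathsf d\log\frac1\varepsilon+\log\frac1\delta$.

**Theorem 3.** *Let $\varepsilon,\delta\in(0,1)$, let $P$ be any distribution, and let $\beta=\inf_{h\in\mathbb C}\mathrm{er}(h)$. The algorithm of Section 4.1 is not given $\beta$. With probability at least $1-\delta$, it returns $\hat h$ with $\mathrm{er}(\hat h)\le\beta+\varepsilon$, makes*
$$O\Big(\frac{\beta^2}{\varepsilon^2}\Big(\mathsf d+\log\frac1\delta\Big)+\min\Big\{\mathfrak s\log\frac1\varepsilon,\ \frac1\varepsilon\Big\}\Lambda\Big)$$
*queries, and uses only the first $O\big(\frac{\beta+\varepsilon}{\varepsilon^2}\Lambda\big)$ unlabeled examples.*

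These bounds increase with $\beta$. They therefore imply Theorem 1 and its refinement with lower-order term $\tilde O((\mathfrak s\wedge\frac1\varepsilon)\mathsf d)$, which is Hanneke's Theorem 3.

Hanneke conjectured that this term can be reduced to $\tilde O(\mathfrak s\wedge\frac{\mathsf d}\varepsilon)$. Changing one subroutine of our algorithm achieves this.

**Theorem 4.** *If the learner may toss coins, then*
$$\mathrm{QC}_a(\varepsilon,\delta;\beta,\mathbb C)=O\Big(\frac{\beta^2}{\varepsilon^2}\Big(\mathsf d+\log\frac1\delta\Big)\Big)+\tilde O\Big(\mathfrak s\wedge\frac{\mathsf d}{\varepsilon}\Big).$$

Theorem 4 relies on a result of Brakensiek and Guruswami (2025). Theorems 1 and 3 do not.

## 4 Algorithm and Outline of the Analysis

**Error and disagreement regions:** Let $\mathrm{ER}(h)=\{(x,y):h(x)\ne y\}$, and identify each $A\subseteq\mathcal X$ with $A\times\{0,1\}$. The algorithm maintains a reference concept $g$ and a region $\Delta\subseteq\mathcal X$. In terms of their *current* values, define
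$$D_h=\{x:h(x)\ne g(x)\}\setminus\Delta,\qquad L_h=D_h\cap\mathrm{ER}(h).$$
On $D_h$ exactly one of $g,h$ is wrong: $h$ on $L_h$, and $g$ on $D_h\setminus L_h$. Hence
$$P(\mathrm{ER}(h)\setminus\Delta)-P(\mathrm{ER}(g)\setminus\Delta)=2P(L_h)-P(D_h).\tag{1}$$

**Samples:** Let $r_k=(4/5)^k$, and let $N$ be the least integer with $r_N\le\varepsilon/4$. Fix a sufficiently large universal constant $c$. An *$r$-sample* consists of the next
$$n(r)=\Big\lceil\frac cr\Big(\mathsf d\log\frac1r+\log\frac1\delta\Big)\Big\rceil$$
unused examples. We write $\hat P$ for the empirical measure of the latest sample. Computing $\hat P(D_h)$ requires no labels.

**Probes:** The subroutine $\mathrm{Probe}(r)$ draws an $r$-sample, sets
$$B=\{h\in\mathbb C:\hat P(D_h)\le2r\},$$
and queries the sample points in $\bigcup_{h\in B}D_h$. This reveals $\hat P(L_h)$ for every $h\in B$. Note that $g\in B$.

### 4.1 The Covering Algorithm

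> Start with any $g\in\mathbb C$, with $\Delta=\Delta_0=\emptyset$, and with $u=0$.
>
> **Phase I: find a reference concept.** For $k=0,\ldots,N-1$:
>
> 1. Run $\mathrm{Probe}(r_k)$. Replace $g$ by a minimizer of $2\hat P(L_h)-\hat P(D_h)$ over $h\in B$.
>
> **Phase II: cover its errors.** For $k=0,\ldots,N-1$:
>
> 2. Run $\mathrm{Probe}(r_k)$. Set $V=\{h\in B:\hat P(L_h)\le0.55\,r_k\}$.
> 3. Draw an $r_k$-sample, making no queries. If some $h\in V$ has $\hat P(D_h)>0.75\,r_k$, add one such $D_h$ to $\Delta$, add $r_k$ to $u$, and repeat this step.
> 4. Set $\Delta_{k+1}=\Delta$.
>
> **Phase III: learn passively on the cover.**
>
> 5. If $u=0$, return $g$. Otherwise query the next $q=\big\lceil c\frac{u^2}{\varepsilon^2}(\mathsf d+\log\frac1\delta)\big\rceil$ examples that fall in $\Delta$. Return a classifier with the fewest mistakes on them from
> $$\mathcal F=\big\{h\mathbb 1_{\Delta_k}+g\mathbb 1_{\mathcal X\setminus\Delta_k}:h\in\mathbb C,\ 0\le k\le N\big\}.$$

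We analyze the algorithm on an infinite sequence of examples. If a finite pool runs out, it may return anything.

### 4.2 Principles and Outline of the Proof

**An idealized procedure:** Phase I produces $g$ with error $O(\beta+\varepsilon)$. If $P$ were known, we could then add $D_h$ to $\Delta$ whenever some $h$ beats $g$ outside $\Delta$ by more than $\varepsilon$. At least half of each added set consists of errors of $g$, so $P(\Delta)\le2\,\mathrm{er}(g)$. However, there may be about $\beta/\varepsilon$ additions, and we cannot afford fresh labels for each.

**One labeled sample per scale:** Because $g$ is fixed, $L_h$ can only shrink as $\Delta$ grows. A bound $P(L_h)\le0.6r$ certified at the start of a round thus holds throughout the round. Whenever unlabeled data later show that $P(D_h)>0.7r$, the set $D_h$ must contain errors of $g$ of mass at least $0.1r$. It can be added without further queries.

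**Progress:** Let $h^\star$ be near-optimal. If $P(D_{h^\star})\le r$ and $h^\star$ beats $g$ outside $\Delta$, then $P(L_{h^\star})\le r/2$. So $h^\star\in V$, and the round ends with $P(D_{h^\star})\le0.8r$. It follows that $g$ is competitive with $h^\star$ outside some $\Delta_k$. We need not know which one: the regions are nested, so letting Phase III choose $k$ adds at most one to the VC dimension.

## 5 Conclusions and Summary of the Appendices

Optimal agnostic active learning reduces to $O(\log\frac1\varepsilon)$ constant-accuracy probes followed by one passive learning problem. Appendix A describes the origins of the ideas, and Appendix B states the classical inequalities we use. Appendix C is the complete proof of Theorem 3. Appendix D proves Theorem 4.

## A Related Work and Background of the Covering Principle

**Isolating a difficult region:** The closest work is Hanneke (2025), which contains the only earlier proof of Theorem 3 that we know. Three ingredients of Phase II come from it: building $\Delta$ from disagreement regions, testing them on fresh unlabeled samples at slowly decreasing scales, and bounding $P(\Delta)$ by charging to a classifier's errors. AVID in turn draws on learning with abstention (Bousquet and Zhivotovskiy, 2021; Puchkin and Zhivotovskiy, 2022) and parallels the passive learner of Hanneke, Larsen, and Zhivotovskiy (2024). Hanneke, Wang, and Xu (2026) use related ideas under Tsybakov noise.

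The main difference is whose errors are charged. AVID charges the unknown optimal concept. Its comparator class justifies that charge, and its early stopping handles the case where the comparator eliminates the optimal concept. We charge a fixed, known concept, whose errors we can observe.

**Localization:** Phase I minimizes error over shrinking balls, as in Balcan, Broder, and Zhang (2007). It adapts to $\beta$ because late rounds cannot move far, an argument used by Wang and Singh (2016). For halfspaces under the uniform distribution, Daniely (2015) also starts from a constant-factor approximation and relearns a small region.

**The star number:** Lemma 10 is an empirical form of a bound of Hanneke and Yang (2015); see also Lemma 3.3 of Brakensiek and Guruswami (2025). We include its short proof.

## B Concentration Inequalities

Besides the Chernoff and Hoeffding bounds, we use two classical results. In both, $c_0$ is a universal constant and $\gamma\in(0,1)$.

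**Lemma 5** (Vapnik and Chervonenkis, 1974; see Theorem 5.1 of Boucheron, Bousquet, and Lugosi, 2005, with Sauer's lemma). *Let $\mathcal A$ be a family of sets of VC dimension at most $\mathsf d$, and let $\hat P$ be the empirical measure of $n\ge\mathsf d$ independent draws from $P$. With probability at least $1-\gamma$, every $A\in\mathcal A$ satisfies*
$$\big(\hat P(A)-P(A)\big)^2\le\frac{c_0}{n}\Big(\mathsf d\log\frac n{\mathsf d}+\log\frac1\gamma\Big)\max\{\hat P(A),P(A)\}.$$

**Lemma 6** (Talagrand, 1994). *Let $\mathcal F$ be a class of VC dimension at most $v$, and draw $q$ i.i.d. labeled examples from any distribution. With probability at least $1-\gamma$, every empirical error minimizer in $\mathcal F$ has error within $c_0\sqrt{(v+\log(1/\gamma))/q}$ of the infimum over $\mathcal F$.*

## C Proof of Theorem 3

Fix $h^\star\in\mathbb C$ with $\beta^\star:=\mathrm{er}(h^\star)\le\beta+\varepsilon/4$. Call an $r$-sample *accurate* if, for the values of $g$ and $\Delta$ at the time it is drawn,
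$$|\hat P(A)-P(A)|\le0.05\,r\quad\text{for all }A\in\{D_h,L_h:h\in\mathbb C\}\text{ with }\min\{\hat P(A),P(A)\}\le2r.$$
In a probe, this applies to both $D_h$ and $L_h$ for every $h\in B$. The first four lemmas are deterministic.

**Lemma 7** (The reference is good). *If all samples of Phase I are accurate, it ends with $\mathrm{er}(g)\le65(\beta+\varepsilon)$.*

**Proof.** Let $g_k$ be the value of $g$ after $k$ rounds. Let $j$ be the first index with $r_j<4\beta^\star$ or $j=N$, so that $r_j\le4\beta+\varepsilon$.

We claim that $P(g_k\ne h^\star)\le r_k$ for all $k\le j$. This is trivial for $k=0$. If it holds for some $k<j$, then $h^\star\in B$ in round $k$. By (1) with $\Delta=\emptyset$, the objective in Step 1 is within $0.15r_k$ of $\mathrm{er}(h)-\mathrm{er}(g_k)$ for all $h\in B$. Thus $\mathrm{er}(g_{k+1})\le\beta^\star+0.3r_k$. Since $\beta^\star\le r_k/4$,
$$P(g_{k+1}\ne h^\star)\le\mathrm{er}(g_{k+1})+\beta^\star\le0.8r_k=r_{k+1},$$
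which proves the claim.

In every round $g_{k+1}\in B$, so $P(g_{k+1}\ne g_k)\le3r_k$. Therefore
$$\mathrm{er}(g_N)\le\beta^\star+r_j+\sum_{k\ge j}3r_k=\beta^\star+16r_j\le65(\beta+\varepsilon).\qquad\blacksquare$$

**Lemma 8** (The cover is small). *In Phase II, as long as all samples drawn so far are accurate,*
$$0.7u\le P(\Delta)\le3u\qquad\text{and}\qquad u\le10\,\mathrm{er}(g).$$
*In particular, Phase II terminates if all samples are accurate.*

**Proof.** Suppose $D_h$ is added in round $k$. Since $h\in V$, at the start of the round we had $P(D_h)\le3r_k$ and $P(L_h)\le0.6r_k$. Both sets only shrink as $\Delta$ grows, so both bounds still hold. The test in Step 3 gives $P(D_h)>0.7r_k$.

The added set thus has mass between $0.7r_k$ and $3r_k$, and it contains errors of $g$ of mass $P(D_h)-P(L_h)>0.1r_k$. The added sets are disjoint, so summing over them proves the lemma. $\blacksquare$

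**Lemma 9** (The cover suffices). *If all samples are accurate, some $f\in\mathcal F$ has $\mathrm{er}(f)\le\beta+\varepsilon/2$. Moreover, $\mathrm{VC}(\mathcal F)\le\mathsf d+1$.*

**Proof.** Let $f_k\in\mathcal F$ equal $h^\star$ on $\Delta_k$ and $g$ elsewhere. By (1), when $\Delta=\Delta_k$,
$$\mathrm{er}(f_k)-\beta^\star=P(D_{h^\star})-2P(L_{h^\star}).\tag{2}$$
If this is nonpositive for some $k$, take $f=f_k$. Otherwise $P(L_{h^\star})<P(D_{h^\star})/2$ at the start of every round.

In that case we show by induction that $P(D_{h^\star})\le r_k$ when $\Delta=\Delta_k$. The case $k=0$ is trivial. Given the bound for $k<N$, we have $P(L_{h^\star})<0.5r_k$, so accuracy puts $h^\star$ in $B$ and in $V$. The last sample of the round then has $\hat P(D_{h^\star})\le0.75r_k$. Hence $P(D_{h^\star})\le0.8r_k=r_{k+1}$ when $\Delta=\Delta_{k+1}$. At $k=N$, equation (2) gives $\mathrm{er}(f_N)\le\beta^\star+r_N\le\beta+\varepsilon/2$.

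Now suppose $\mathcal F$ shatters $x_1,\ldots,x_t$. These points all lie in $\Delta_N$. Order them so that $x_t$ is last to enter the chain $\Delta_0\subseteq\cdots\subseteq\Delta_N$. A member of $\mathcal F$ that differs from $g$ at $x_t$ must then agree with a concept of $\mathbb C$ on all $t$ points. So $\mathbb C$ shatters $x_1,\ldots,x_{t-1}$. $\blacksquare$

**Lemma 10** (Probes are cheap). *$\mathrm{Probe}(r)$ makes at most $\min\{1,2\mathfrak sr\}\,n(r)$ queries.*

**Proof.** Take a minimal family $h_1,\ldots,h_t\in B$ whose sets $D_{h_i}$ cover the queried points. By minimality, each $D_{h_i}$ contains a point $x_i$ lying in none of the others. As $x_i\notin\Delta$, we have $h_j(x_i)\ne g(x_i)$ exactly when $i=j$. Thus $t\le\mathfrak s$. Each $D_{h_i}$ contains at most $2rn(r)$ of the $n(r)$ sample points. $\blacksquare$

**Lemma 11** (Samples are accurate). *With probability at least $1-\delta/4$, all samples in Phases I and II are accurate.*

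**Proof.** Given the past, a new $r$-sample is i.i.d. from $P$, and $g$ and $\Delta$ are fixed. Whether a given $(x,y)$ lies in $D_h$, or in $L_h$, depends on $h$ only through $h(x)$. So each of the two families has VC dimension at most $\mathsf d$.

Apply Lemma 5 to each family with $\gamma=\delta r^2/600$. For large $c$, the coefficient of the maximum is at most $r/1000$. If $\min\{\hat P(A),P(A)\}\le2r$, the deviation $z=|\hat P(A)-P(A)|$ then satisfies $z^2\le\frac r{1000}(2r+z)$, which forces $z\le0.05r$. So each $r$-sample is inaccurate with conditional probability at most $\delta r^2/300$.

Until the first inaccurate sample, Lemma 8 gives $u\le10$, so there are at most $10/r_k$ additions at scale $r_k$. At each scale, the two probes and the last test are the only samples that cause no addition. Hence the first inaccurate sample, if there is one, is among the first $3+10/r_k\le13/r_k$ samples of its scale. A union bound gives failure probability at most
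$$\sum_{k\ge0}\frac{13}{r_k}\cdot\frac{\delta r_k^2}{300}=\frac{65\,\delta}{300}<\frac\delta4.\qquad\blacksquare$$

**Proof of Theorem 3.** Condition on a run of Phases I and II in which all samples are accurate. Lemmas 7 and 8 give $u=O(\beta+\varepsilon)$.

*Error.* If $u=0$, then $\mathcal F=\{g\}$ and Lemma 9 gives the error bound. Otherwise $u>\varepsilon/4$, and Phase III queries $q$ i.i.d. examples from $P(\cdot\mid\Delta)$. By Lemmas 6 and 9, for large $c$ and with probability at least $1-\delta/4$, the conditional error of $\hat h$ is within $\varepsilon/(6u)$ of the best in $\mathcal F$. All members of $\mathcal F$ agree outside $\Delta$, and $P(\Delta)\le3u$. Hence
$$\mathrm{er}(\hat h)\le\inf_{f\in\mathcal F}\mathrm{er}(f)+3u\cdot\frac{\varepsilon}{6u}\le\beta+\varepsilon.$$

*Queries.* For $k<N$ we have $r_k>\varepsilon/4$ and $n(r_k)=O(\Lambda/r_k)$. Also $N=O(\log\frac1\varepsilon)$. By Lemma 10, the probes cost at most
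$$2\sum_{k<N}\min\{1,2\mathfrak sr_k\}\,n(r_k)=O\Big(\min\Big\{\frac1\varepsilon,\ \mathfrak s\log\frac1\varepsilon\Big\}\Lambda\Big).$$
Phase III costs $O\big((\frac{\beta^2}{\varepsilon^2}+1)(\mathsf d+\log\frac1\delta)\big)$. The "$+1$" is absorbed by the previous display, since $\mathfrak s\ge1$.

*Unlabeled examples.* Phases I and II use at most
$$\sum_{k<N}\Big(3+\frac u{r_k}\Big)n(r_k)=O\Big(\frac{\beta+\varepsilon}{\varepsilon^2}\Lambda\Big)$$
examples. If $u>0$, the Chernoff bound shows that the next $\lceil2q/P(\Delta)\rceil$ examples include $q$ in $\Delta$, except with probability $e^{-q/4}\le\delta/4$. Since $P(\Delta)\ge0.7u$, this number is $O(u\Lambda/\varepsilon^2)$.

The three failure probabilities sum to less than $\delta$. $\blacksquare$

## D Extension: The Conjectured Lower-order Term

The lower-order term is the cost of the probes, so Theorem 4 only requires a cheaper probe. The *non-redundancy* of a set family is the largest $t$ for which there are $t$ members, each containing an element that lies in none of the other $t-1$. The *trace* of a set $A$ on $U$ is $A\cap U$.

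**Lemma 12** (Brakensiek and Guruswami, 2025, Theorem 4.16). *Let $\mathcal A$ be a family of subsets of an $m$-element set $U$, with non-redundancy at most $s$. For every integer $w\ge1$ and real $\lambda\ge1$, there is $I\subseteq U$ with $|I|\le2\lambda s\log_2(4m)$ such that the members of $\mathcal A$ of size at most $w$ have at most $m\,2^{3w\log_2^2(2m)/\lambda}$ distinct traces on $U\setminus I$.*

The next proof follows their recursive subsampling. The point we add is that the subsample can be chosen without seeing labels, and still estimates every $\hat P(L_h)$.

**Lemma 13.** *Fix the sample drawn by $\mathrm{Probe}(r)$, of size $n$, and let $\gamma\in(0,1)$. A randomized procedure making $O(\mathfrak s\log^6(n/\gamma))$ queries estimates $\hat P(L_h)$ to within $r/40$ for all $h\in B$, with probability at least $1-\gamma$.*

**Proof.** Let $U_0$ be the set of sample indices, and let $\mathcal A$ consist of the sets $A_h=\{i\in U_0:X_i\in D_h\}$ for $h\in B$. Each has size at most $w:=2rn$. As in Lemma 10, $\mathcal A$ and its traces on any subset have non-redundancy at most $\mathfrak s$. With $G=\{i:g(X_i)=Y_i\}$, we must estimate $|A_h\cap G|=n\hat P(L_h)$ to within $w/80$. Set
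$$\ell=\lceil\log_2(4n)\rceil,\qquad\eta=\frac1{160\ell},\qquad w_j=\frac{2w}{2^j},\qquad W=\frac4{\eta^2}\ln\frac{4n\ell}\gamma.$$
Let $J$ be the least $j\ge0$ with $w_j\le W$. Since $w_\ell\le1$, we have $J\le\ell$.

*Procedure.* For $j=0,\ldots,J-1$, apply Lemma 12 to the traces of $\mathcal A$ on $U_j$, with size bound $\lfloor w_j\rfloor$ and $\lambda=12\ell^2/\eta^2$. This gives $I_j\subseteq U_j$ of size $O(\mathfrak s\ell^5)$. Form $U_{j+1}$ by keeping each element of $U_j\setminus I_j$ independently with probability $1/2$.

Finally, let $I_J$ be the union of the traces on $U_J$ of size at most $w_J$. The argument of Lemma 10 gives $|I_J|\le\mathfrak sW$. Query $I_0,\ldots,I_J$, which is within the stated budget.

*Analysis.* At level $j<J$, the traces on $U_j$ of size at most $w_j$ leave at most $ne^{\eta^2w_j/4}$ traces on $U_j\setminus I_j$. Let $T$ be one of the latter, or its intersection with $G$. Given $U_j$, Hoeffding's inequality shows that
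$$\big|\,2|T\cap U_{j+1}|-|T|\,\big|\le\eta w_j\tag{3}$$
fails with probability at most $2e^{-\eta^2w_j/2}$. So (3) holds for all these $T$ and all $j<J$, except with probability $4n\ell e^{-\eta^2W/4}=\gamma$. Assume that it does.

Fix $A\in\mathcal A$. For $R\in\{A,A\cap G\}$, put
$$Z_j(R)=2^j|R\cap U_j|+\sum_{i<j}2^i|R\cap I_i|,$$
so that $Z_0(R)=|R|$. If $Z_j(A)\le2w$, then $|A\cap U_j|\le w_j$, and (3) gives
$$|Z_{j+1}(R)-Z_j(R)|\le2^j\eta w_j=\frac{w}{80\ell}.$$
By induction, $|Z_j(R)-|R||\le jw/(80\ell)$ and $Z_j(A)\le2w$ for all $j\le J$. In particular $A\cap U_J\subseteq I_J$. Thus $Z_J(A\cap G)$ can be computed from the queried labels, and it is within $w/80$ of $|A\cap G|$. $\blacksquare$

**Proof of Theorem 4.** In each probe, make the queries of Lemma 13 with $\gamma=\delta r^2/600$, and use its estimates in place of $\hat P(L_h)$. Increase $c$ so that, by Lemma 5, each $r$-sample is accurate with tolerance $r/40$ except with probability $\delta r^2/600$. Count a probe as inaccurate also when Lemma 13 fails. The failure probability per sample is still at most $\delta r^2/300$, as Lemma 11 requires.

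Lemmas 7–9 use the estimate of $P(L_h)$ only in probes, only for $h\in B$, and only through its error being at most $r/20$. This remains true, so the proof of Theorem 3 applies. The $2N$ probes now cost $O\big(\mathfrak s\log\frac1\varepsilon\,\log^6\frac{\mathsf d}{\varepsilon\delta}\big)$ queries in total. If this bound exceeds $\Lambda/\varepsilon$, use the original probes instead. $\blacksquare$
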